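# A SUM-OF-SQUARES PROOF OF CONVERGENCE FOR THE BROKEN SOBOLEV SPACE ITERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Bartels' convergence estimate for a primal-dual method in finite element total variation minimization, with the original constants and under the original step size condition. An extrapolated dual error yields a sum of three squares whose decrease in every step bounds the corresponding summand of the estimate.

*Mathematics Subject Classification.* 65K15 (49M29).
*Key words and phrases.* Total variation, primal-dual method, finite elements, discrete energy estimate.

## 1. Introduction

The primal-dual method of [CP11] is a standard tool for nonsmooth convex minimization. A typical application is the denoising functional of [ROF92],

$$I(u)=\int_\Omega |Du|+\frac{\alpha}{2}\|u-g\|^2,$$

with a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$, data $g\in L^2(\Omega)$, and a weight $\alpha>0$. Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and inner product. Finite element versions of the method are studied in [Bar12, TY18]. Bartels [Bar16] equipped the primal variable with a mesh-dependent Sobolev metric in order to enlarge the admissible step size $\tau$. His main result, [Bar16, Proposition 3.1], assumes $\tau\Theta_h\le 1/2$, where $\Theta_h$ is the norm of the discrete gradient in that metric. It bounds the accumulated primal errors and the increments of both variables by the initial error.

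Proofs of such estimates have to deal with a mixed term caused by the extrapolation of the primal variable. In [CP11, Bar16] this term is summed by parts and the remainders are absorbed using Young's inequality. The shortest earlier argument known to us is the proximal point interpretation of [HY12], see also [CP16, LY23], which moves the term into a nondiagonal metric. To obtain Bartels' estimate in that way, one staggers the iterates, proves coercivity of the metric, and treats the first half step separately. The work closest to ours is [LFP19], where a shift of the dual variable makes the metric diagonal but leaves a mixed term in the dissipation.

We shift the dual error by twice the amount used in [LFP19] and keep the unshifted error as well. The mixed term then becomes part of the mean of their difference quotients, and the step size condition bounds the distance between the two errors. Once the equations have been tested, the estimate follows from the binomial formula. The proof needs no Cauchy–Schwarz or Young inequality, no coercivity argument, no reindexing, and no separate first or last step. The estimate is that of [Bar16]; our contribution is the proof.

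Section 2 fixes the discretization and bounds $\Theta_h$. Section 3 contains the algorithm and the convergence proof, and Section 4 compares this proof with the earlier ones.

## 2. Preliminaries

**2.1. Finite element discretization.** Let $\mathcal T_h$ be a regular simplicial triangulation of $\Omega$. An element $T$ has diameter $h_T$ and inradius $\rho_T$, and we put $h_{\mathcal T}|_T=h_T$, $h_{\min}=\min_T h_T$, and $\sigma=\max_T h_T/\rho_T$. We write $\mathcal S^1(\mathcal T_h)$ for the continuous, elementwise affine functions, $\mathcal L^0(\mathcal T_h)^d$ for the elementwise constant vector fields, and

$$K_h=\{q_h\in\mathcal L^0(\mathcal T_h)^d: |q_h|\le 1 \text{ a.e. in }\Omega\}.$$

The discrete problem asks for a saddle point $(u_h,p_h)\in\mathcal S^1(\mathcal T_h)\times K_h$ of

$$L_h(v_h,q_h)=(\nabla v_h,q_h)+\frac{\alpha}{2}\|v_h-g\|^2 .$$

This means that $u_h$ minimizes the quadratic function $L_h(\cdot,p_h)$ and that $p_h$ maximizes the affine function $L_h(u_h,\cdot)$ over $K_h$. Equivalently,

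$$(p_h,\nabla v_h)+\alpha(u_h-g,v_h)=0,\qquad (\nabla u_h,q_h-p_h)\le 0 \tag{2.1}$$

for all $v_h\in\mathcal S^1(\mathcal T_h)$ and $q_h\in K_h$.

**2.2. Discrete metrics.** For $s\in[0,1]$ the inner product of [Bar16] is

$$(v_h,w_h)_{h,s}=(v_h,w_h)+\big(h_{\mathcal T}^{(1-s)/s}\nabla v_h,\nabla w_h\big),$$

where the second term is omitted if $s=0$. With the induced norm we define

$$\Theta_h=\sup_{v_h\in\mathcal S^1(\mathcal T_h)\setminus\{0\}}\frac{\|\nabla v_h\|}{\|v_h\|_{h,s}}.$$

The following bound is a standard inverse estimate, and we prove it for completeness. For $s=0$ the minimum in the exponent is read as $1$.

**Lemma 2.1** (Inverse estimate)**.** *With a constant $c$ depending only on $d$ and $\sigma$ we have*

$$\Theta_h\le c\,h_{\min}^{-\min\{1,(1-s)/(2s)\}}.$$

*Proof.* If $s\ge 1/3$, the minimum equals $(1-s)/(2s)$, and $h_{\min}^{(1-s)/s}\|\nabla v_h\|^2\le\|v_h\|_{h,s}^2$ gives the claim. If $s<1/3$, the minimum equals $1$. Integrating the square of the affine function $v_h|_T$ over the inscribed ball $B\subset T$ and using $|T|\le\sigma^d|B|$, we find

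$$\|v_h\|_{L^2(T)}^2\ge\frac{\rho_T^2|B|}{d+2}\,\big|\nabla v_h|_T\big|^2\ge\frac{h_{\min}^2}{(d+2)\sigma^{d+2}}\,\|\nabla v_h\|_{L^2(T)}^2 .$$

It remains to sum over $T$ and to use $\|v_h\|\le\|v_h\|_{h,s}$. □

**2.3. Difference quotients.** We abbreviate $d_ta^n=(a^n-a^{n-1})/\tau$. In any inner product space, expanding the squares shows that

$$2\tau(d_ta^n,b)=\|a^n\|^2-\|a^{n-1}\|^2+\|a^{n-1}-b\|^2-\|a^n-b\|^2 . \tag{2.2}$$

For $b=a^n$ the last two terms reduce to $\tau^2\|d_ta^n\|^2$.

## 3. Analysis of the primal-dual method

We recall the iteration of [Bar16]. Its stopping test does not affect the iterates and is left out.

**Algorithm 1** (Primal-dual iteration)**.** *Choose $\tau>0$ and $(u_h^0,p_h^0)\in\mathcal S^1(\mathcal T_h)\times\mathcal L^0(\mathcal T_h)^d$, and put $d_tu_h^0=0$. For $n=1,2,\dots$ do the following.*

*(1) Extrapolate $\widetilde u_h^n=u_h^{n-1}+\tau d_tu_h^{n-1}$.*

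*(2) Find $p_h^n\in K_h$ with*
$$(d_tp_h^n-\nabla\widetilde u_h^n,\,p_h^n-q_h)\le 0\quad\text{for all }q_h\in K_h.$$

*(3) Find $u_h^n\in\mathcal S^1(\mathcal T_h)$ with*
$$(d_tu_h^n,v_h)_{h,s}+(p_h^n,\nabla v_h)+\alpha(u_h^n-g,v_h)=0\quad\text{for all }v_h\in\mathcal S^1(\mathcal T_h).$$

**Remarks 3.1.** *(i) Step (2) is a projection onto $K_h$ and Step (3) is a positive definite linear system, so the iterates are well defined.*

*(ii) The 2014 version of [Bar16] prints $d_tu_h^n$ in Step (1). The proof given there uses $d_tu_h^{n-1}$, as we do.*

**Proposition 3.1** (Convergence)**.** *Let $s\in[0,1]$, let $(u_h,p_h)$ be a saddle point of $L_h$, and assume that $\tau\Theta_h\le 1/2$, where $\Theta_h\le c\,h_{\min}^{-\min\{1,(1-s)/(2s)\}}$ by Lemma 2.1. Then for every $N\ge1$ the iterates of Algorithm 1 satisfy*

$$\tau\sum_{n=1}^N\Big(\alpha\|u_h^n-u_h\|^2+\frac\tau4\|d_tu_h^n\|_{h,s}^2+\frac\tau4\|d_tp_h^n\|^2\Big)\le\frac12\Big(\|u_h-u_h^0\|_{h,s}^2+\|p_h-p_h^0\|^2\Big). \tag{3.1}$$

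*Proof.* For $n\ge0$ define

$$e^n=u_h^n-u_h,\qquad r^n=p_h^n-p_h,\qquad z^n=r^n+2\tau^2\nabla d_tu_h^n,$$

$$E^n=\tfrac12\|e^n\|_{h,s}^2+\tfrac14\|r^n\|^2+\tfrac14\|z^n\|^2 .$$

Test Steps (2) and (3) with $p_h$ and $e^n$, and (2.1) with $q_h=p_h^n$ and $v_h=e^n$. This gives, for $n\geq1$,

$$\big(d_tr^n-\nabla(\widetilde u_h^n-u_h),r^n\big)\le0,\qquad (d_te^n,e^n)_{h,s}+(\nabla e^n,r^n)+\alpha\|e^n\|^2=0. \tag{3.2}$$

By Step (1) we have $\nabla(u_h^n-\widetilde u_h^n)=\tau^2\nabla d_t^2u_h^n=\frac12(d_tz^n-d_tr^n)$. The sum of the two relations in (3.2) therefore reads

$$(d_te^n,e^n)_{h,s}+\tfrac12(d_tr^n,r^n)+\tfrac12(d_tz^n,r^n)+\alpha\|e^n\|^2\le0. \tag{3.3}$$

Multiply by $\tau$, apply (2.2) to the three products, and drop the term $\frac14\|z^{n-1}-r^n\|^2$ from the left-hand side. We obtain

$$E^n-E^{n-1}+\tau\alpha\|e^n\|^2+\frac{\tau^2}{2}\|d_tu_h^n\|_{h,s}^2+\frac{\tau^2}{4}\|d_tp_h^n\|^2\le\frac14\|z^n-r^n\|^2 .$$

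Since $\tau\Theta_h\le1/2$, the right-hand side satisfies

$$\frac14\|z^n-r^n\|^2=\tau^4\|\nabla d_tu_h^n\|^2\le\frac{\tau^2}{4}\|d_tu_h^n\|_{h,s}^2 .$$

Hence the $n$-th term on the left of (3.1), including the factor $\tau$, is at most $E^{n-1}-E^n$. The sum is at most $E^0$, and this is the right-hand side of (3.1) because $z^0=r^0$. □

**Remarks 3.2.** *(i) The constants in (3.1) come from the equal weights in (3.3). If $\tau\Theta_h\le\kappa$ for some $\kappa\in(0,1]$, take instead*

$$z^n=r^n+\kappa^{-1}\tau^2\nabla d_tu_h^n,\qquad 2E^n=\|e^n\|_{h,s}^2+(1-\kappa)\|r^n\|^2+\kappa\|z^n\|^2.$$

*The weights in (3.3) become $1-\kappa$ and $\kappa$, and the remainder is $\frac\kappa2\|z^n-r^n\|^2\le\frac{\kappa\tau^2}{2}\|d_tu_h^n\|_{h,s}^2$. This proves (3.1) with both factors $\tau/4$ replaced by $(1-\kappa)\tau/2$.*

*(ii) In particular, $u_h^n\to u_h$ in $L^2(\Omega)$ whenever $\tau\Theta_h\le1$. This range of step sizes is not new, and convergence is known even for $\tau^2\Theta_h^2<4/3$, see [BUG23] and the references given there.*

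## 4. Comparison with earlier proofs

The arguments below share the testing step (3.2). We describe what each of them needs afterwards to reach (3.1). Nothing in this section is used in the proof above.

**4.1. Summation by parts.** In [Bar16], which builds on [CP11, Bar12], the terms $\tau^2(\nabla d_t^2u_h^n,r^n)$ are summed by parts. This leaves products of increments from different steps and a boundary term at $n=N$. Both are estimated with Young's inequality and absorbed after a change of the summation index. In our proof the same mixed products are contained in the squares $\|z^n\|^2$ and $\|z^{n-1}-r^n\|^2$, which never have to be expanded.

**4.2. Proximal point metric.** The approach of [HY12, CP16, LY23] uses the staggered pairs $w^n=(e^n,r^{n+1})$ and the form

$$Q(v,q)=\|v\|_{h,s}^2+\|q\|^2-2\tau(\nabla v,q).$$

The primal relation in (3.2) at step $n$ and the dual one at step $n+1$ give

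$$Q(w^n)+Q(w^n-w^{n-1})+2\tau\alpha\|e^n\|^2\le Q(w^{n-1}).$$

Three further steps lead from here to (3.1):

1. One proves $Q(v,q)\ge\frac12(\|v\|_{h,s}^2+\|q\|^2)$ by the Cauchy–Schwarz and Young inequalities, and applies it to the increments and to $w^N$.
2. Since $w^0$ contains $p_h^1$ and not $p_h^0$, one derives $Q(w^0)+\tau^2\|d_tp_h^1\|^2\le\|e^0\|_{h,s}^2+\|r^0\|^2$ from the first dual step.
3. One combines the two bounds and reindexes the dual increments.

None of these steps occurs in Section 3. There $E^n$ is a sum of squares, $E^0$ is the asserted bound, and the decrease of $E^n$ controls the asserted summand.

**4.3. Shifted dual variable.** The idea of adding a multiple of the gradient of the primal increment to the dual iterate is taken from [LFP19]. Without a smooth term, their method is Algorithm 1 written in the variables $u_h^n$ and $p_h^n+\tau^2\nabla d_tu_h^n$, see also [PT26]. The error of the second variable is the midpoint $y^n=(r^n+z^n)/2$.

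By [LFP19, Theorem II.5], the quantity $\|e^n\|_{h,s}^2+\|y^n\|^2$ decreases if $\tau\Theta_h<1$. The decrease is measured by a nondiagonal form in the increments of $e^n$ and $y^n$. Recovering $\|d_tp_h^n\|^2$ from it takes Young's inequality and the primal increments of two consecutive steps. Using the endpoints $r^n$ and $z^n$ in place of their midpoint removes this work.

Applying (2.2) with $b\ne a^n$ and bounding the negative square by an increment is a familiar device for extragradient methods, see [SS99]. We have not found the splitting (3.3) in the literature.

## References

[Bar12] Sören Bartels, *Total variation minimization with finite elements: convergence and iterative solution*, SIAM J. Numer. Anal. **50** (2012), no. 3, 1162–1180.

[Bar16] Sören Bartels, *Broken Sobolev space iteration for total variation regularized minimization problems*, IMA J. Numer. Anal. **36** (2016), no. 2, 493–502. Numbering refers to the version of August 11, 2014.

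[BUG23] Sebastian Banert, Manu Upadhyaya, and Pontus Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023.

[CP11] Antonin Chambolle and Thomas Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision **40** (2011), no. 1, 120–145.

[CP16] Antonin Chambolle and Thomas Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program. **159** (2016), no. 1-2, 253–287.

[HY12] Bingsheng He and Xiaoming Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci. **5** (2012), no. 1, 119–149.

[LFP19] Puya Latafat, Nikolaos M. Freris, and Panagiotis Patrinos, *A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization*, IEEE Trans. Automat. Control **64** (2019), no. 10, 4050–4065; arXiv:1706.02882.

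[LY23] Haihao Lu and Jinwen Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[PT26] Hung Gia Pham and Hung The Tran, *Spectral prioritized dynamic PDHG*, arXiv:2612.05025, 2026.

[ROF92] Leonid I. Rudin, Stanley Osher, and Emad Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D **60** (1992), no. 1-4, 259–268.

[SS99] Mikhail V. Solodov and Benar F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), no. 4, 323–345.

[TY18] WenYi Tian and Xiaoming Yuan, *Convergence analysis of primal-dual based methods for total variation minimization with finite element approximation*, J. Sci. Comput. **76** (2018), 243–274.
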